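\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[round,authoryear]{natbib}

\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{cor}{{\sc Corollary}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{defn}{{\sc Definition}}

\newenvironment{proof}[1][Proof]{\noindent {\sl #1\/}:\enspace}
{\hfill $\blacksquare$ \vspace{12pt}}

\begin{document}

\title{{\bf {\Large Three copies suffice: ordinal efficiency, equal treatment \\
and Bayesian incentives in balanced random assignment}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study random assignment with strict preferences in balanced markets, where the total
number of copies of the objects equals the number of agents. Suppose every object has at
least three copies. Then, however large the market, there is a single mechanism
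that is ordinally efficient, satisfies equal treatment of equals, and is ordinally Bayesian
incentive compatible (OBIC) with respect to {\em every} exchangeable prior. Its interim
shares are those of the random priority mechanism. The mechanism uses the agents' names.
If three of the objects have the same capacity, a theorem of \citet{LZ19} implies that no
anonymous mechanism and no strategy-proof mechanism has these properties. The possibility
result also holds for four agents and four objects with one copy each. Hence the
impossibility result for locally robust OBIC stated by \citet{DM22} needs a further
hypothesis, such as anonymity.
\end{abstract}

\newpage

\section{Introduction}

This paper asks whether ordinal efficiency and equal treatment of equals can be reconciled
with Bayesian incentives when the designer does not know the prior. \citet{BM01} show that
they cannot be reconciled with strategy-proofness once there are four agents and four
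objects. The Bayesian counterpart of strategy-proofness is {\em ordinal Bayesian incentive
compatibility} (OBIC). It asks that, in expectation over the other agents' preferences, a
truthful report be optimal for every utility function consistent with the agent's ranking.

\citet{DM22} raise the question of whether OBIC offers a way around the impossibility. They
show that it does under the uniform prior, where the probabilistic serial mechanism is OBIC.
They also argue that the escape is fragile: the impossibility is said to return when OBIC is
required throughout an open set of independent and identically distributed (i.i.d.) priors.

Our main result is that, in a large class of markets, one mechanism works for all such
priors at once. Consider any market with strict preferences and as many copies as agents,
in which every object has at least three copies. Theorem \ref{th:main} gives a mechanism
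that is ordinally efficient, satisfies equal treatment of equals, and is OBIC with respect
to every {\em exchangeable} prior, that is, every prior that is unaffected by renaming the
agents. All three properties hold exactly, and there is no bound on the number of agents or
objects. An agent cannot gain by lying even if she knows the whole list of the other
reports, provided she knows nothing about who submitted which.

The mechanism is obtained by taking the random priority mechanism apart. Given the list of
reported preferences, we sort the possible priority queues into piles, so that the average
outcome of each pile is ordinally efficient. The way in which the reports are attached to
names selects a pile. Incentives are preserved if an agent's own name and report reveal
nothing about the pile, and this restricts the sizes of the piles. The main work is to show
that the sizes can always be met exactly. We do so by passing queues along a tree of
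piles. Three copies of each object provide enough queues that can be passed.

The theorem has three limits. First, the mechanism is symmetric under cyclic shifts of the
names, but in general it is not anonymous. If three objects have the same capacity, it cannot be made
anonymous or strategy-proof (Proposition \ref{pr:limits}). Second, its interim shares equal
those of random priority. It removes the inefficiency at every profile but brings no interim
gain. Third, it does not cover excess supply, or objects with one or two copies. For the
classical model with one copy of each object, we prove the possibility result only for
four agents (Proposition \ref{pr:four}).

That case already conflicts with the negative results of \citet{DM22} as they are stated.
Section \ref{sec:lr} locates the gap in their argument and explains why their conclusions
remain valid for anonymous mechanisms.

\subsection{Related literature}

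OBIC is due to \citet{dAP88}. In voting, \citet{MS04} find many OBIC rules under the uniform
prior, but only dictatorial ones among unanimous rules under generic independent priors; see
\citet{KR23} for random rules. The closest paper to ours is \citet{DM22}, who bring this
contrast to random assignment and pose the question that we study.

Markets with many copies are known to ease the conflict between efficiency and incentives.
\citet{KM10} show that, for a given utility function, truth-telling is dominant in the
probabilistic serial mechanism when there are enough copies. \citet{CK10} show that this
mechanism and random priority converge to each other as the number of copies grows, and
\citet{AB19} develop a general notion of strategy-proofness in the large. These results are
asymptotic, or need a number of copies that depends on the utility function. Ours holds with
three copies and for all utility functions, in exchange for a Bayesian solution concept.
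\citet{MS21} relax strategy-proofness differently, by restricting the utility functions.

Our construction draws on several earlier ideas. The test for ordinal efficiency in Lemma
\ref{le:eff} is a form of the acyclicity condition of \citet{BM01}. \citet{HP22} study which
priority orders can be mixed without losing ordinal efficiency. Lemma \ref{le:ins}, on
inserting one agent into a fixed queue, is an elementary fact of that kind, and we claim no
novelty for it. \citet{Agg11} use the identities of bidders in place of coin tosses to
derandomize auctions. \citet{Walsh23} derandomizes random priority through additional
messages, and \citet{CHLS19} remove randomization from Bayesian mechanisms when types are
independent and atomless. Here the type space is finite, there are no additional messages,
and agents with identical reports must be treated alike. Finally, symmetry under a transitive
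group of permutations, such as the cyclic shifts, is the notion of equity studied by
\citet{Bar21} in voting.

\section{Model}

{\bf Assignments.} The set of agents is $N=\{1,\ldots,n\}$ and $A$ is a finite set of
objects. Object $a$ has $\kappa_a\ge 1$ identical copies, and $\kappa_a$ is called its
capacity. Throughout, the market is {\bf balanced}: $\sum_{a\in A}\kappa_a=n$. The model of
\citet{BM01} and \citet{DM22} is the case of unit capacities.

\begin{defn}
An {\bf assignment} is a nonnegative matrix $L=(L_{ia})_{i\in N,a\in A}$ with
\begin{align*}
\sum_{a\in A}L_{ia}=1\quad\forall~i\in N,\qquad\qquad
\sum_{i\in N}L_{ia}=\kappa_a\quad\forall~a\in A.
\end{align*}
\end{defn}
The row $L_i$ is the {\bf share vector} of agent $i$. Every assignment can be carried out as
a lottery over deterministic assignments.

{\bf Preferences.} Let $\mathcal P$ be the set of strict orderings of $A$. A profile is
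written $\mathbf P=(P_1,\ldots,P_n)=(P_i,P_{-i})$. For share vectors $p,p'$ and
$P\in\mathcal P$, we write $p\succeq_P p'$ if, for every $k$, the $k$ best objects of $P$
have at least as much probability under $p$ as under $p'$.

{\bf Mechanisms.} A mechanism $Q$ selects an assignment $Q(\mathbf P)$ at every profile
$\mathbf P\in\mathcal P^n$.

\begin{defn}
An assignment $L$ is {\bf ordinally efficient} at $\mathbf P$ if no assignment $L'\ne L$
satisfies $L'_i\succeq_{P_i}L_i$ for all $i$. A mechanism is ordinally efficient if it
always selects such an assignment.
\end{defn}

\begin{defn}
A mechanism $Q$ satisfies {\bf equal treatment of equals} if $Q_i(\mathbf P)=Q_j(\mathbf P)$
whenever $P_i=P_j$. It is {\bf anonymous} if every permutation of the agents' reports
permutes their share vectors in the same way. It is {\bf cyclically symmetric} if this holds
for the permutation $i\mapsto i+1 \pmod n$.
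\end{defn}

{\bf Priors.} A prior is a probability distribution $\mu$ on $\mathcal P^n$. It is {\bf
exchangeable} if profiles that are rearrangements of one another are equally likely. This
includes all i.i.d.\ priors and all their mixtures. We write $\mu(\cdot\mid P_i)$ for the
distribution of $P_{-i}$ given $P_i$. If $P_i$ has probability zero, we take it to be the
unconditional distribution of $P_{-i}$.

\section{Ordinal Bayesian incentive compatibility}

A mechanism $Q$ is {\bf strategy-proof} if $Q_i(P_i,P_{-i})\succeq_{P_i}Q_i(P'_i,P_{-i})$ for
all $i$, $P_i$, $P'_i$ and $P_{-i}$. The standard example is the {\bf random priority}
mechanism, which we denote by $R$. It orders the agents uniformly at random and lets each in
turn take a copy of her best available object. It is anonymous and strategy-proof.

Given a prior $\mu$, an agent $i$ who has preference $P_i$ and reports $P'_i$ obtains the {\bf
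interim share vector}
\begin{align*}
q_i(P'_i\mid P_i)=\sum_{P_{-i}}\mu(P_{-i}\mid P_i)\,Q_i(P'_i,P_{-i}).
\end{align*}

\begin{defn}
A mechanism is {\bf OBIC} with respect to $\mu$ if
$q_i(P_i\mid P_i)\succeq_{P_i}q_i(P'_i\mid P_i)$ for all $i\in N$ and
$P_i,P'_i\in\mathcal P$.
\end{defn}

Let $\bar Q_i(P_i,P_{-i})$ be the average of $Q_i(P_i,P'_{-i})$ over all rearrangements
$P'_{-i}$ of $P_{-i}$. This is what agent $i$ expects if she knows the other reports but not
the names attached to them.

\begin{prop}\label{pr:bar}
Under an exchangeable prior, the interim share vectors are unchanged if each $Q_i$ is
replaced by $\bar Q_i$. A mechanism $Q$ is OBIC with respect to every exchangeable prior if
and only if
\begin{align}\label{eq:bar}
\bar Q_i(P_i,P_{-i})\succeq_{P_i}\bar Q_i(P'_i,P_{-i})\qquad\forall~i,~P_i,~P'_i,~P_{-i}.
\end{align}
\end{prop}
\begin{proof}
If $\mu$ is exchangeable, $\mu(\cdot\mid P_i)$ gives equal weight to all rearrangements of any
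$P_{-i}$. This proves the first claim. Averaging (\ref{eq:bar}) then gives OBIC. Conversely,
let $\mu$ be uniform on the rearrangements of $(P_i,P_{-i})$. Then
$q_i(P'_i\mid P_i)=\bar Q_i(P'_i,P_{-i})$ for every $P'_i$, so OBIC gives (\ref{eq:bar}).
\end{proof}

If (\ref{eq:bar}) holds, then applying $Q$ after a uniformly random renaming of the agents
gives a strategy-proof mechanism. So, averaged over the agents, the interim shares of $Q$
are always attainable under strategy-proofness. However, random renaming can destroy ordinal
efficiency, as the next example shows.

\subsection{A motivating example}

There are four agents and four objects $a,b,c,d$ with one copy each. Two agents have the
preference $P=abcd$, listed from best to worst, and two have $P'=badc$. Random priority gives
them the following shares of $(a,b,c,d)$, respectively:
\begin{align*}
\left(\tfrac5{12},\tfrac1{12},\tfrac5{12},\tfrac1{12}\right)\qquad\textrm{and}\qquad
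\left(\tfrac1{12},\tfrac5{12},\tfrac1{12},\tfrac5{12}\right).
\end{align*}
This is ordinally inefficient, because both groups gain by trading $b$ for $a$. Table
\ref{tab:ex} instead lets the assignment depend on which agents agree with each other.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Agents with equal reports & Shares for $P$ & Shares for $P'$ \\
\hline\hline
$\{1,2\}$ and $\{3,4\}$ & $(\frac12,\frac14,\frac14,0)$ & $(0,\frac14,\frac14,\frac12)$ \\
$\{1,3\}$ and $\{2,4\}$ & $(\frac12,0,\frac12,0)$ & $(0,\frac12,0,\frac12)$ \\
$\{1,4\}$ and $\{2,3\}$ & $(\frac14,0,\frac12,\frac14)$ & $(\frac14,\frac12,0,\frac14)$ \\
\hline
\end{tabular}
\caption{Three ordinally efficient assignments whose average is random priority.}
\label{tab:ex}
\end{table}

Each row is ordinally efficient and treats equals equally. Whatever an agent's name, and
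whichever of the two preferences she has, the three rows are equally likely from her point of
view. Their average is random priority. Hence $\bar Q_i=R_i$ at these profiles.

\section{Exchangeable priors and possibility}

Our main result extends the example to all profiles and all market sizes, provided that
each object has three or more copies.

\begin{theorem}\label{th:main}
Consider a balanced market with $\kappa_a\ge 3$ for every $a\in A$. There is an ordinally
efficient and cyclically symmetric mechanism $Q$, satisfying equal treatment of equals, such
that
\begin{align*}
\bar Q_i(\mathbf P)=R_i(\mathbf P)\qquad\forall~i\in N,~\forall~\mathbf P\in\mathcal P^n.
\end{align*}
Consequently, with respect to every exchangeable prior, $Q$ is OBIC and has the same interim
share vectors as random priority.
\end{theorem}

The proof uses four lemmas. Only the last of them needs the assumption on capacities.

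\subsection{Schedules and queues}

A {\bf schedule} is an ordering $\sigma$ of the objects. It {\bf allows} the pair $(P,a)$ if
every object that $P$ prefers to $a$ comes before $a$ in $\sigma$. An assignment $L$ {\bf
fits} $\sigma$ at $\mathbf P$ if $\sigma$ allows $(P_i,a)$ whenever $L_{ia}>0$.

\begin{lemma}\label{le:eff}
An assignment that fits some schedule is ordinally efficient.
\end{lemma}
\begin{proof}
Let $L$ fit $\sigma$, and let $r(a)$ be the number of objects after $a$ in $\sigma$. Suppose
$L'_i\succeq_{P_i}L_i$ for every $i$. Then $L'_i$ is obtained from $L_i$ by moving probability
to objects that $i$ prefers. Since $L$ fits $\sigma$, each such move strictly raises $r$. Thus
$\sum_a r(a)L'_{ia}\ge\sum_a r(a)L_{ia}$, with equality only if $L'_i=L_i$. Summed over $i$,
both sides equal $\sum_a r(a)\kappa_a$. Hence $L'=L$.
\end{proof}

A {\bf queue} is a sequence of at most $n$ preferences. We call its entries {\em members}.
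They are served in order, and each takes a copy of her best available object. An object {\bf
runs out} when its last copy is taken. For a queue $w$, let $y_{Pa}(w)$ be the number of members
with preference $P$ who receive $a$.

A nonnegative table $z=(z_{Pa})$ {\bf fits} $\sigma$ if $\sigma$ allows every pair with
$z_{Pa}>0$. A queue $w$ fits $\sigma$ if $y(w)$ does. A queue of length $n$ {\bf follows}
$\sigma$ if the objects run out in the order $\sigma$. Such a queue follows exactly one
schedule. It fits that schedule, and it may fit others as well.

\begin{lemma}\label{le:ins}
Let $v$ be a queue of length less than $n$, and let $w$ be obtained by inserting one new member.
Serve the two queues side by side.
\begin{enumerate}
\item From the insertion on, the copies taken in $w$ are those taken in $v$ and one {\bf extra}
copy. Initially the extra copy is the one chosen by the new member.
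\item An old member receives the same object in $w$ as in $v$, unless there is an extra copy of
some object $x$ and she takes the last copy of $x$ in $v$. In that case she receives in $w$ her
best object among those available in $v$ after her turn, and this becomes the extra copy.
\item The queue $w$ fits every schedule that begins with the objects that run out in $v$, in the
order in which they do so.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (1) and (2) by induction along the queue. Suppose that an old member is about to be
served and that the extra copy is a copy of $x$. The same objects are available in $v$ and $w$,
except that $x$ is missing in $w$ if only one copy of it remains in $v$. If her choice in $v$ is
available in $w$, she takes it and the extra copy is unchanged. Otherwise she takes the last copy
of $x$ in $v$. The objects available to her in $w$ are then exactly those available in $v$ after
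her turn, and her choice among them is the new extra copy.

It follows that every member of $w$ receives her best object from a set that is the set of
available objects at some moment of $v$. This gives (3).
\end{proof}

\subsection{Linked schedules}

A {\bf class} is the set of all rearrangements of some profile. Fix a class $X$. An element of $X$
can be read in two ways: as a profile, or as a queue of length $n$. Let $m_P$ be the number of
times that $P$ occurs in it. Among the preferences that occur, fix a preference $T$ for which
$m_T$ is smallest. Let $U$ be the set of queues obtained from those in $X$ by deleting one member
with preference $T$.

A {\bf short table} is a nonnegative integer table $z$ with the following sums. Row $T$ sums to
$m_T-1$, and every other row $P$ sums to $m_P$. One column $x$, called the {\bf vacancy}, sums to
$\kappa_x-1$, and every other column $a$ sums to $\kappa_a$. We think of $z_{Pa}$ as the number of
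{\em holders} of $a$ with preference $P$. For example, $y(u)$ is a short table for every $u\in U$.

We now define a graph. Its {\bf vertices} are the schedules $\sigma$ such that some short table
fits $\sigma$ and has the last object of $\sigma$ as its vacancy.

\begin{defn}
Let $\sigma$ and $\sigma'$ be vertices that differ by a swap of two consecutive objects $a$ and
$b$. They are {\bf linked} if one of the following holds.
\begin{itemize}
\item[(I)] The two schedules have the same last object, and some short table with that vacancy
fits both.
\item[(II)] The objects $a$ and $b$ are the last two, and there are two short tables, with
vacancies $a$ and $b$ respectively, each of which fits both schedules.
\end{itemize}
\end{defn}

\begin{lemma}\label{le:conn}
Every queue in $X$ fits some vertex, and the graph of links is connected.
\end{lemma}
\begin{proof}
For $u\in U$, let $G(u)$ be the set of schedules that $u$ fits and that end with the vacancy of
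$y(u)$. These schedules are vertices. Conversely, every vertex $\sigma$ belongs to some $G(u)$:
take a short table that makes $\sigma$ a vertex, and let $u$ list its holders object by object in the
order $\sigma$.

The set $G(u)$ contains the schedule $\sigma(u)$ that lists the objects as they run out in $u$ and
ends with the vacancy. Every $w\in X$ is obtained by inserting $T$ into some $u\in U$, and then
$w$ fits $\sigma(u)$ by Lemma \ref{le:ins}. This proves the first claim.

Membership of $G(u)$ is defined by conditions of the form ``$x$ comes before $x'$''. So $G(u)$ is
the set of linear extensions of a partial order. Any two linear extensions are joined by swaps of
consecutive elements that stay within this set. These swaps are links of type (I). Hence $G(u)$ is
connected.

Next let $u,u'\in U$ differ by an exchange of two neighboring members. Both are obtained by an
insertion into the same queue $v$ of length $n-2$, which leaves two copies untaken. By Lemma
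\ref{le:ins}, each of $u$ and $u'$ leaves one of these two copies untaken. Both queues fit every
schedule that begins with the objects that run out in $v$, in the order in which they do so.

If $y(u)$ and $y(u')$ have the same vacancy, one such schedule lies in both $G(u)$ and $G(u')$.
Otherwise the two copies belong to distinct objects, and there are exactly two such schedules. One
lies in $G(u)$, the other lies in $G(u')$, and they are joined by a link of type (II). Since
exchanges of neighbors connect all of $U$, the graph is connected.
\end{proof}

The next lemma is the heart of the proof. It says that many queues can be moved across any link.
Because these queues {\em follow} the schedule that they leave, no queue is claimed by two vertices.

\begin{lemma}\label{le:res}
Suppose that every object has at least three copies. If $\sigma$ and $\sigma'$ are linked, then at
least $n-1$ queues in $X$ follow $\sigma$ and fit $\sigma'$.
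\end{lemma}
\begin{proof}
Let $a$ and $b$ be the swapped objects, with $a$ before $b$ in $\sigma$. Call the objects before
$a$ {\em early} and those after $b$ {\em late}. The only pairs allowed by $\sigma$ and not by
$\sigma'$ have the form $(P,b)$, where $P$ prefers $a$ to $b$. It therefore suffices to find $n-1$
{\em good} queues in $X$: queues that follow $\sigma$ and in which every recipient of $b$ prefers
$b$ to $a$.

Call a member an {\em $a$-member} if $a$ is her best object outside the early ones, and define {\em
$b$-members} likewise. In a table that fits both schedules, the holders of $a$ are $a$-members and
the holders of $b$ are $b$-members. In particular, at least two preferences occur in $X$. Call a
member {\em ordinary} if her preference is not $T$. By the choice of $T$,
\begin{align}\label{eq:rare}
n\le
\begin{cases}
2(n-m_T) & \textrm{if exactly two preferences occur,}\\
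\frac32(n-m_T) & \textrm{if at least three preferences occur.}
\end{cases}
\end{align}
Put $s=\kappa_a+\kappa_b$, so that $s\ge 6$. We build good queues from a front, a middle and, when
there are late objects, a back. \\

\noindent {\sc Step 1.} {\em Fronts.} Take a short table that fits both schedules. A {\em front} $V$
lists the holders of the early objects in blocks, with one block for each object, in the order
$\sigma$. When $V$ is served, every member receives the object that she holds.

Insert a member with preference $T$ immediately before some member of $V$, and call the result
$V^+$. By Lemma \ref{le:ins}, each early object runs out by the end of its block, and at that moment
at most one copy of a later object has been taken. Since capacities exceed one, the early objects
still run out in the order $\sigma$, and no other object runs out.

At the end of $V^+$, exactly one copy of an object that is not early has been taken. Call this
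object the {\em exit}. If the exit is $b$, its recipient prefers $b$ to $a$, because $a$ was
available. By Lemma \ref{le:ins}, the exit depends only on the block in which $T$ is inserted and on
the preferences of the last members of the blocks.

We insert $T$ into a front only immediately before an ordinary member. The first position at which
$V^+$ differs from $V$ is then the position of the insertion. Hence different insertions give
different sequences, and none of them begins with $V$. \\

\noindent {\sc Step 2.} {\em Middles.} Suppose that the early objects have run out and that exactly
$j$ copies of $a$ and $k$ copies of $b$ remain. Take a list of $j$ $a$-members and a list of $k$
$b$-members. A {\em middle} is an interleaving of the two lists that ends with a $b$-member. When it
is served, the $a$-members receive $a$, the $b$-members receive $b$, and $a$ runs out before $b$.

An $a$-member and a $b$-member have different preferences, so there are $\binom{j+k-1}{j}$ distinct
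middles. This number is at least $2$ if $j,k\ge 2$. If $j=\kappa_a$ and $k=\kappa_b$, then
$3\le\kappa_a\le s-3$, and the number is
\begin{align}\label{eq:J}
J=\binom{s-1}{\kappa_a}\ge\binom{s-1}{2}\ge 2s-2.
\end{align}

\noindent {\sc Step 3.} {\em Links of type (I).} Take the short table given by the link, and let $V$
be a front for it. Let the {\em back} $W$ list the holders of the late objects in blocks, in the
order $\sigma$. Let $\nu_V$ and $\nu_W$ be the numbers of ordinary members of $V$ and $W$, and put
$\nu=\nu_V+\nu_W$. We construct two families of queues in $X$.

A queue in the first family consists of $V$, then a middle formed from all holders of $a$ and $b$,
and then $W$ with $T$ inserted either immediately before an ordinary member or at the end. There are
$J(\nu_W+1)$ distinct queues of this kind.

A queue in the second family begins with one of the $\nu_V$ sequences $V^+$. If the exit is late, it
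continues with a middle formed from all holders of $a$ and $b$, and then with $W$. If the exit is $a$
or $b$, we set aside one holder of the exit. The queue then continues with a middle formed from the
remaining holders of $a$ and $b$, then the member set aside, and then $W$. Since
$\kappa_a,\kappa_b\ge 3$, there are at least two middles in every case. This gives at least $2\nu_V$
distinct queues, and none of them begins with $V$.

In both families, Steps 1 and 2 show that the early objects, $a$ and $b$ run out in the order
$\sigma$, and that every recipient of $b$ prefers it to $a$. The blocks of $W$ are then served with at
most one extra copy, as in Lemma \ref{le:ins}. So the argument of Step 1 shows that the late objects
also run out in the order $\sigma$. All these queues are therefore good. By (\ref{eq:J}), their number
is at least
\begin{align*}
J(\nu_W+1)+2\nu_V\ge 2\nu+2s-2.
\end{align*}

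We compare this with $n$. If exactly two preferences occur, then either all holders of $a$ or all
holders of $b$ have preference $T$. Thus $n-m_T\le\nu+s-3$, and (\ref{eq:rare}) gives
$n\le 2\nu+2s-6$. If at least three preferences occur, then (\ref{eq:rare}) and $s\ge 6$ give
$n\le\frac32(\nu+s)\le 2\nu+2s-3$. In both cases there are at least $n-1$ good queues. \\

\noindent {\sc Step 4.} {\em Links of type (II): two nearby tables.} There are now no late objects.
Let $d$ be the object that $T$ prefers among $a$ and $b$, and let $d'$ be the other. The link gives
short tables $z$ and $z^\circ$ with vacancies $d$ and $d'$, respectively. We replace $z^\circ$ by a
table that is closer to $z$.

Form a directed multigraph on the preferences and the objects. For each pair $(P,x)$, draw
$z^\circ_{Px}-z_{Px}$ arcs from $P$ to $x$ if this number is positive, and $z_{Px}-z^\circ_{Px}$ arcs
from $x$ to $P$ otherwise. In-degree equals out-degree at every node, except that $d'$ has one more
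outgoing arc and $d$ has one more incoming arc. Hence there is a simple directed path from $d'$ to
$d$.

Starting from $z$, add $1$ to the entry $(P,x)$ for each arc $P\to x$ of the path, and subtract $1$
for each arc $x\to P$. The result is a short table $z'$ with vacancy $d'$. Each of its positive
entries is positive in $z$ or in $z^\circ$, so it fits both schedules. Because the path is simple:
\begin{itemize}
\item[(i)] for each early object, the lists of holders in $z$ and $z'$ differ in at most one member;
\item[(ii)] at most one object has more holders with preference $T$ in $z'$ than in $z$, and it has
exactly one more.
\end{itemize}
By (i), we can choose fronts $V$ for $z$ and $V'$ for $z'$ whose corresponding blocks end with the same
preference. By Step 1, an insertion of $T$ into a given block has the same exit in $V$ as in $V'$. We
call it the exit of that block. \\

\noindent {\sc Step 5.} {\em Links of type (II): counting.} Let $\nu$ be the number of ordinary
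members of $V$. Again we construct two families.

A queue in the first family consists of $V$ and a middle formed from the holders of $a$ and $b$ in $z$
together with one more member with preference $T$. This member is a $d$-member and fills the vacancy of
$z$. So we obtain $J$ good queues.

For the second family, consider each block in turn. If its exit is $d$, insert $T$ before an ordinary
member of that block of $V$, and append a middle formed from the holders of $a$ and $b$ in $z$. If its
exit is $d'$, do the same with $V'$ and $z'$. In either case the exit is the vacancy of the table that
is used. The remaining copies therefore match the remaining members, and the queue is good. By (ii),
there are at least $\nu-1$ insertions in total, and each has at least two middles.

It remains to remove duplicates. Different insertions into the same front give different sequences. An
insertion into $V$ and one into $V'$ give different sequences, because their exits differ. No insertion
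into $V$ gives a sequence that begins with $V$. The insertions into $V'$ give rearrangements of one list
of $|V|+1$ preferences, so at most one of them begins with $V$. After discarding that one, the two
families are disjoint. The number of good queues is thus at least
\begin{align*}
J+2(\nu-2)\ge 2\nu+2s-6.
\end{align*}

To bound $n$, count the ordinary members in a queue of the first family. If exactly two preferences
occur, all $d$-members have preference $T$. So $n-m_T\le\nu+s-3$ and $n\le 2\nu+2s-6$. If at least three
preferences occur, we use $n-m_T\le\nu+s-1$ and $s\ge 6$ to get
\begin{align*}
n\le\tfrac32(\nu+s-1)\le 2\nu+2s-\tfrac92.
\end{align*}
Since $n$ is an integer, $n\le 2\nu+2s-5$. In both cases there are at least $n-1$ good queues.
\end{proof}

\subsection{The mechanism}

\begin{proof}[Proof of Theorem \ref{th:main}]
We define $Q$ separately on each class $X$. \\

\noindent {\sc Step 1.} {\em Orbits of profiles.} Read $X$ as a set of profiles, and partition it into
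orbits under cyclic shifts of the agents' names. Each orbit has at most $n$ elements. Let $O$ be a union
of orbits. The number of profiles in $O$ at which agent $i$ has preference $P$ does not depend on $i$,
and these numbers sum over $i$ to $m_P|O|$. Hence
\begin{align}\label{eq:even}
\big|\{\mathbf P\in O:P_i=P\}\big|=\frac{m_P}{n}\,|O|\qquad\forall~i\in N,~\forall~P\in\mathcal P.
\end{align}

\noindent {\sc Step 2.} {\em Piles of queues.} Now read $X$ as a set of queues. By Lemma \ref{le:conn},
the graph of links has a spanning tree. Choose a root. For every other vertex $\sigma$, Lemma
\ref{le:res} gives a set $K_\sigma$ of $n-1$ queues that follow $\sigma$ and fit its parent. These sets
are disjoint, since a queue follows only one schedule.

Create a pile at each vertex. Put $K_\sigma$ in the pile of $\sigma$, and put every other queue in the
pile of some vertex that it fits. Such a vertex exists by Lemma \ref{le:conn}. \\

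\noindent {\sc Step 3.} {\em Matching piles with orbits.} Process the vertices one at a time, with
children before parents. We maintain the following property: the total size of the unused orbits equals
the number of queues in the unprocessed piles. At the start both numbers are $|X|$.

Suppose that $\sigma$ is not the root and that its pile has $h$ queues when its turn comes. Give $\sigma$
a maximal collection of unused orbits whose total size $h'$ is at most $h$. If some unused orbit is left
out, maximality gives $h-h'\le n-1$. If none is left out, the maintained property gives $h'=h$. Move
$h-h'$ queues of $K_\sigma$ to the pile of the parent. This is possible because no queue has left the
pile of $\sigma$ before, and it preserves the property. Finally, give the root all the remaining orbits.

Let $X_\sigma$ be the union of the orbits given to $\sigma$, and let $Y_\sigma$ be its final pile. The
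sets $X_\sigma$ partition the profiles and the sets $Y_\sigma$ partition the queues. Moreover
$|X_\sigma|=|Y_\sigma|$, and every queue in $Y_\sigma$ fits $\sigma$. From now on we ignore the vertices
for which these sets are empty. \\

\noindent {\sc Step 4.} {\em Efficiency and fairness.} For $\mathbf P\in X_\sigma$, define
\begin{align}\label{eq:Q}
Q_{ia}(\mathbf P)=\frac{1}{m_{P_i}\,|Y_\sigma|}\sum_{w\in Y_\sigma}y_{P_ia}(w).
\end{align}
Each table $y(w)$ has row sums $m_P$ and column sums $\kappa_a$, so (\ref{eq:Q}) is an assignment. It
fits $\sigma$, and is therefore ordinally efficient by Lemma \ref{le:eff}. An agent's share vector depends
only on her report and on $\sigma$, which gives equal treatment of equals. Cyclic shifts preserve
$X_\sigma$, which gives cyclic symmetry. \\

\noindent {\sc Step 5.} {\em Incentives.} Fix an agent $i$ and a profile $\mathbf P\in X$, and write
$P=P_i$. A uniformly random order of the agents induces a uniformly random queue in $X$, and random
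priority treats equals equally. Thus
\begin{align*}
R_{ia}(\mathbf P)=\frac{1}{m_P|X|}\sum_{w\in X}y_{Pa}(w).
\end{align*}
On the other hand, $\bar Q_i(\mathbf P)$ is the average of $Q_i$ over the profiles in $X$ at which $i$
has preference $P$. By (\ref{eq:even}), the fraction of these profiles that lie in $X_\sigma$ is
$|X_\sigma|/|X|$. Since $|X_\sigma|=|Y_\sigma|$,
\begin{align*}
\bar Q_{ia}(\mathbf P)=\sum_{\sigma}\frac{|X_\sigma|}{|X|}\cdot\frac{1}{m_P|Y_\sigma|}
\sum_{w\in Y_\sigma}y_{Pa}(w)=R_{ia}(\mathbf P).
\end{align*}
This holds on every class. As $R$ is strategy-proof, the remaining claims follow from Proposition
\ref{pr:bar}.
\end{proof}

The construction makes no use of the prior. It does enumerate the queues of a class, and we make no claim
that it is computationally efficient.

\subsection{Strategy-proofness and anonymity}

One may suspect that the additional copies would remove the impossibility even under
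strategy-proofness. They do not. We use the theorem of \citet{LZ19} for unit capacities and $n\ge 4$: if a
connected preference domain admits a strategy-proof and ordinally efficient mechanism satisfying equal
treatment of equals, then the objects can be split into commonly ranked tiers of size at most two. In
particular, there is no such mechanism on a domain of three preferences that begin with
\begin{align}\label{eq:three}
acb,\qquad abc,\qquad bac
\end{align}
and rank the remaining objects in the same way.

\begin{prop}\label{pr:limits}
Consider a balanced market with $n\ge 4$ in which three objects have the same capacity. No ordinally
efficient mechanism satisfying equal treatment of equals is strategy-proof. No ordinally efficient and
anonymous mechanism is OBIC with respect to every exchangeable prior.
\end{prop}
\begin{proof}
An anonymous mechanism satisfies equal treatment of equals and has $\bar Q_i=Q_i$. By Proposition
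\ref{pr:bar}, the second claim therefore follows from the first.

Suppose that $Q$ contradicts the first claim, and let $a,b,c$ have capacity $\kappa$. Restrict $Q$ to three
preferences as in (\ref{eq:three}). We claim that every agent's total share of $\{a,b,c\}$ is $3\kappa/n$.
The proof is by induction on the number of agents whose report does not begin with $abc$. By
strategy-proofness, such an agent can switch to $abc$ without changing this total, so her total is
$3\kappa/n$. The agents who report $abc$, if there are any, split the rest equally. This also covers the
base case.

Now take a market with $n$ objects of unit capacity, three of which are $a,b,c$, and the corresponding
three preferences. Define $Q'$ by dividing each agent's shares of $a,b,c$ under $Q$ by $\kappa$, and giving
her $1/n$ of each of the other $n-3$ objects. By the claim, this is an assignment. The mechanism $Q'$
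inherits strategy-proofness and equal treatment of equals.

It is also ordinally efficient. Suppose $L'_i\succeq_{P_i}Q'_i(\mathbf P)$ for all $i$. For $k\ge 3$, all
agents have the same $k$ best objects, so each agent's total share of these objects is the same in $L'$ and
in $Q'(\mathbf P)$. Multiply the shares of $a,b,c$ in $L'$ by $\kappa$, and take the shares of the other
original objects from $Q(\mathbf P)$. This gives an assignment in the original market that weakly dominates
$Q(\mathbf P)$ for every agent. It must equal $Q(\mathbf P)$, and so $L'=Q'(\mathbf P)$. Thus $Q'$
contradicts the theorem of \citet{LZ19}.
\end{proof}

For example, take any balanced market with at least three objects and a common capacity of at least three.
Ordinal efficiency and equal treatment of equals are incompatible with strategy-proofness, but they are
compatible with OBIC for all exchangeable priors at once.

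\section{Locally robust OBIC}
\label{sec:lr}

\citet{DM22} call a mechanism {\bf locally robust OBIC} if it is OBIC with respect to all i.i.d.\ priors near
some given i.i.d.\ prior. For unit capacities they state two negative results.\footnote{We use the
numbering of the version arXiv:2009.13104.} Their Corollary 2 says that, for $n\ge 4$, no locally robust OBIC
mechanism is ordinally efficient and satisfies equal treatment of equals. Their Theorem 2 says that a locally
robust OBIC mechanism is strategy-proof if it satisfies {\bf elementary monotonicity}. This property requires
that, when an agent swaps two consecutively ranked objects, her share of the promoted object does not fall
and her share of the demoted object does not rise.

A simpler version of our construction shows that both statements fail for $n=4$.

\begin{prop}\label{pr:four}
With four agents and four objects of unit capacity, there is an ordinally efficient mechanism that satisfies
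equal treatment of equals and is OBIC with respect to every exchangeable prior.
\end{prop}
\begin{proof}
Fix a class $X$, with $T$ and $U$ as before. For $u\in U$, let $\hat y(u)$ be the average of $y(w)$ over the $n$
positions at which $T$ can be inserted into $u$ to form $w$. By Lemma \ref{le:ins}, $\hat y(u)$ fits a schedule.
Every $w\in X$ arises from exactly $m_T$ pairs of a queue in $U$ and a position. Hence the average of $\hat y$
over $U$ equals the average of $y$ over $X$.

We partition the profiles in $X$ into $|U|$ sets of equal size, each satisfying (\ref{eq:even}). If $m_T=1$, we
take the cyclic orbits: each has size $n$, and $|U|=|X|/n$. If $m_T=2$, there are two preferences and $|U|=3$, and
we take the three pairs of profiles described in Table \ref{tab:ex}. The only other case is $m_T=4$, in which
$|X|=|U|=1$.

Match these sets with the elements of $U$. On the set matched with $u$, put
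$Q_{ia}(\mathbf P)=\hat y_{P_ia}(u)/m_{P_i}$. As in Steps 4 and 5 of the proof of Theorem \ref{th:main}, $Q$ is
ordinally efficient, satisfies equal treatment of equals, and has $\bar Q_i=R_i$. Proposition \ref{pr:bar}
completes the proof.
\end{proof}

\begin{cor}
In the same market, there is a mechanism that satisfies elementary monotonicity and is OBIC with respect to every
exchangeable prior, but is not strategy-proof.
\end{cor}
\begin{proof}
Call a mechanism {\em invariant} if a swap of two consecutively ranked objects never changes the agent's share of a
third object. Strategy-proof mechanisms are invariant \citep{MS21}. \citet[Theorem 1]{MS17} show that, in this
market, no invariant mechanism is ordinally efficient and satisfies equal treatment of equals. So the mechanism $Q$
of Proposition \ref{pr:four} is not invariant.

Let $Q^0$ draw an agent and a pair of objects uniformly at random, give her the object that she prefers in the pair,
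and assign the other objects uniformly at random. It is strategy-proof. A swap moves exactly $1/24$ of the agent's
share from the demoted object to the promoted one. Hence $\frac{24}{25}Q^0+\frac1{25}Q$ satisfies elementary
monotonicity. It is OBIC for every exchangeable prior because both of its components are. It is not invariant, so it
is not strategy-proof.
\end{proof}

The gap lies in Lemma 1 of \citet{DM22}, which derives invariance from local robustness. Let $P'_i$ be obtained from
$P_i$ by swapping two consecutively ranked objects, and let $x$ be a third object. Local robustness implies that
\begin{align*}
\sum_{P_{-i}}\Big(\prod_{j\ne i}\lambda(P_j)\Big)\big[Q_{ix}(P_i,P_{-i})-Q_{ix}(P'_i,P_{-i})\big]=0
\end{align*}
for a relatively open set of distributions $\lambda$ on $\mathcal P$. This homogeneous polynomial must then have zero
coefficients. But all rearrangements of $P_{-i}$ contribute to the same monomial. What follows is therefore
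$\bar Q_{ix}(P_i,P_{-i})=\bar Q_{ix}(P'_i,P_{-i})$, and not the corresponding equality for $Q$.

If $Q$ is anonymous, the two equalities coincide and their arguments go through. The same is true if robustness is
required for independent priors that differ across agents, since the monomials are then distinct. Under a common
i.i.d.\ prior, however, equal treatment of equals cannot take the place of anonymity.

\end{document}
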